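\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\hS}{\hat S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{One Subspace Against All Models:\\ Robust Principal Subspace Analysis Without Assumptions on the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for robust principal subspace analysis usually rest on structural assumptions about the data, an estimate of the fraction of outliers, or a particular robust loss. We show that a larger subspace makes all three unnecessary, and we determine how much larger it must be. For every distribution on $\R^d$ and every $\kappa\ge1$ there is a subspace of dimension $(1+o(1))\kappa$ such that, for all $k$, no $k$-dimensional competitor is strictly closer to more than a fraction $k/\kappa$ of the data. The comparison is pointwise and has no approximation factor, and the dimension is optimal to first order. For finite data we compute the subspace in polynomial time, by rounding the solution of a convex program. It is resilient to arbitrary contamination of unknown size, even when the outliers are in the majority. From it we build one subspace of dimension $O(k\varepsilon^{-1}\log n)$ whose loss on $n$ points is within a factor $1+\varepsilon$ of the rank-$k$ optimum for every monotone loss function at once. We also prove dimension-free generalization bounds which need neither bounded support nor moments.
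\end{abstract}

\section{Introduction}

A model learned from contaminated data is useful only if it describes the clean data. Maurer, Parletta, Paudice and Pontil \cite{MPPP} approach this problem by minimizing an $L$-statistic of the reconstruction errors, which ignores all errors beyond a quantile $\zeta$. They bound the error of the minimizer on the clean distribution. Their guarantee has three limitations. It needs their Assumption A, by which the contamination does not concentrate near a competing model. The cutoff $\zeta$ has to be set from an estimate of the amount of contamination. And their algorithm is only known to decrease the objective. They list the last two as open problems.

We remove all three limitations for principal subspace analysis (\textsc{psa}). Every $L$-statistic is monotone in the individual errors, so we compare the individual errors directly. We look for one subspace which is at least as good as each low-dimensional model \emph{at almost every data point}. Such a subspace does not depend on a weight function. It also serves every large subpopulation, so we never have to decide which points are the outliers. The price is a larger dimension and a small exceptional set of points, and we show that both are unavoidable.

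Our contributions are the following.
\begin{itemize}
\item Every distribution admits a subspace of dimension $\kappa+O(\sqrt{\kappa\ln 2\kappa})$ which no $k$-dimensional model beats on more than a fraction $k/\kappa$ of the data, for any $k$. Dimension $\kappa-1$ can be necessary. For finite data the subspace is found in polynomial time (Theorem~\ref{thm:main}). Resilience to arbitrary contamination follows (Corollary~\ref{cor:resilience}).
\item For any $n$ points, one efficiently computable subspace of dimension $O(k\varepsilon^{-1}\log n)$ is $(1+\varepsilon)$-competitive with all $k$-dimensional models under all monotone losses. The logarithm is necessary (Theorem~\ref{thm:losses}).
\item These comparisons generalize from samples at a dimension-free rate, with no condition on the distribution (Theorem~\ref{thm:uniform} and Corollary~\ref{cor:sample}).
\end{itemize}

Section~\ref{sec:setting} fixes notation and Section~\ref{sec:method} describes the method. Sections~\ref{sec:resilience} and~\ref{sec:generalization} state its guarantees, and Section~\ref{sec:algorithms} gives the algorithm. All proofs are in the supplementary material.

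\paragraph{Previous Work}
Hardt and Moitra \cite{HM} recover a subspace in polynomial time under a general position assumption, provided the inliers are numerous enough, and they give evidence of hardness beyond that regime. See \cite{BakshiKothari,Gao,LermanZhang} for later recovery results. For arbitrary data with $z$ outliers, Bhaskara and Kumar \cite{BK} obtain $1+\varepsilon$ times the optimal trimmed squared error, with $(1+\delta)z$ discarded points and dimension $O(k\varepsilon^{-6}(\log(n/z)+1/\delta))$; see also \cite{DP}. Their algorithm takes $z$ as input and controls one sum of errors. The algorithms of \cite{CW,MMWY} aim at dimension exactly $k$, for one prescribed loss satisfying growth conditions. We know of no earlier efficient method with a pointwise guarantee free of an approximation factor.

Our criterion comes from social choice, where it is called the core. For divisible public goods, core allocations arise from Lindahl equilibria \cite{Foley,FGM}, and Kroer and Peters \cite{KP} compute these under funding caps by a convex program. Our Theorem~\ref{thm:fractional} is a matrix analogue of their result, with a different program. Their setting corresponds to competing only with the coordinate subspaces of a fixed basis. For indivisible choices among finitely many candidates, Jiang, Munagala and Wang \cite{JMW} show that the core condition can be met up to a factor $32$ for all monotone preferences, and in general not up to a factor below $2$. Their construction searches over the competitors, which for subspaces would include the hard recovery problem of \cite{HM}. We obtain the factor $1+o(1)$ with no such search. We borrow the word ``undominated'' from \cite{Six}. A related criterion for clustering, with a constant factor in the distances, appears in \cite{CFLM}.

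Our convex objective truncates the log-determinant behind Tyler's estimator and radial isotropic position \cite{Tyler,Barthe,Forster,HM}. The covariance in our rounding step is suggested by the formulas for expected random projections in \cite{DLLM}, and we analyze it with Gordon's theorem \cite{Gordon}. Repeatedly setting aside the best fitted points is a standard device \cite{Chierichetti,BK}, as is the use of random projections to prove generalization bounds \cite{AV}.

\section{Unsupervised Learning}\label{sec:setting}

We use the framework of \cite{MPPP}. A \emph{model} is a nonempty closed set $S\subseteq\R^d$, with distortion
\[
d_S(x)=\min_{y\in S}\|x-y\|^2 .
\]
The \emph{rank} of $S$ is the dimension of its linear span. Subspaces of dimension $k$, sets of $k$ centers, polytopes with $k$ vertices and sparse coding models with $k$ atoms all have rank at most $k$. Since $d_S\ge d_{\spn S}$, competing with all $k$-dimensional subspaces suffices to compete with all models of rank at most $k$. Subspaces are linear, and $\Pi_S$ is the orthogonal projection onto a subspace $S$.

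For a Borel probability measure $\mu$ on $\R^d$, let $\mu_S$ be the law of $d_S(X)$ for $X\sim\mu$. For a law $\rho$ on $[0,\infty)$ with quantile function $F_\rho^{-1}$ and a measurable weight function $W:[0,1]\to[0,\infty)$, put
\[
\Phi_W(\rho)=\int_0^1W(u)F_\rho^{-1}(u)\,du\in[0,\infty].
\]
For non-atomic $\rho$ this is the functional of \cite{MPPP}, and for an empirical measure it is an $L$-statistic. The choice $W\equiv1$ gives the reconstruction error $\Phi(\mu_S)=\Ex\, d_S(X)$. We extend $W$ by zero beyond $1$ and write
\[
W_\alpha(u)=W(u+\alpha).
\]
Thus $\Phi_{W_\alpha}$ discards a further fraction $\alpha$ of the largest errors.

Algorithms work in real arithmetic, with elementary functions, Gaussian draws and symmetric eigendecompositions as primitives. \emph{Polynomial time} means a number of such operations which is polynomial in the bit length of the rational input.

\section{Proposed Method}\label{sec:method}

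\begin{definition}
A subspace $\hS$ is \emph{$\kappa$-undominated} for $\mu$ if every subspace $S$ satisfies
\[
\mu\{x: d_S(x)<d_{\hS}(x)\}\le\frac{\dim S}{\kappa}.
\]
For a finite list of points we take $\mu$ to be the empirical measure.
\end{definition}

The obvious candidates fail this test. Ordinary \textsc{psa} with $K$ components is diverted by $K$ remote points. The span of $K$ random data points fails even on clean data. To see this, let $X=v+\xi$, where $v$ is a unit vector and $\xi$ is uniform on the unit sphere of $v^\perp$. The line through $v$ has distortion $1$. As $d\to\infty$, the distortion of a fresh point from the span of $K$ samples tends to $1+1/(K+1)$. So nearly all points prefer the line.

Our method reweights the points until they all have the same influence on the leading eigenspace. Let $x_1,\dots,x_n$ span $\R^d$ and let $0<\kappa<d$. For $t\in\R^n$ write
\[
C(t)=\sum_{i=1}^ne^{t_i}x_ix_i^\top=\sum_{j=1}^d\sigma_ju_ju_j^\top,\qquad\sigma_1\ge\dots\ge\sigma_d>0,
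\]
with orthonormal $u_j$, breaking ties arbitrarily. Let $p_j$ be the length of $[0,\kappa]\cap[j-1,j]$ and define
\begin{equation}\label{eq:defs}
P(t)=\sum_jp_ju_ju_j^\top,\qquad b_i(t)=e^{t_i}x_i^\top P(t)C(t)^{-1}x_i .
\end{equation}
For integer $\kappa$, the matrix $P(t)$ is the projection found by weighted \textsc{psa}, and $b_i(t)$ is the leverage of $x_i$ within its range. We minimize
\begin{equation}\label{eq:objective}
f(t)=\sum_jp_j\ln\sigma_j(C(t))-\frac\kappa n\sum_it_i .
\end{equation}
This function is convex, and $(b_i(t)-\kappa/n)_i$ is a subgradient. Eigenvalues may be tied at the optimum, so the method produces an average of the matrices $P(t)$, which we then round to a subspace.

Three questions arise.
\begin{enumerate}
\item How small can an undominated subspace be, and what does it guarantee under contamination?
\item Do the guarantees pass from a sample to the population?
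\item Why does equal leverage rule out every competitor, and how fast can it be reached?
\end{enumerate}

\section{Resilience to Perturbations}\label{sec:resilience}

For $\kappa\ge1$ let
\[
K(\kappa)=1+\Big\lceil\Big(\sqrt{\kappa+2}+1+\sqrt{2\ln(2\kappa(\kappa+1))}\Big)^2\Big\rceil=\kappa+O\big(\sqrt{\kappa\ln2\kappa}\big).
\]
The following is our main result.

\begin{theorem}\label{thm:main}
Let $\kappa\ge1$.
\begin{enumerate}
\item[(i)] Every Borel probability measure on $\R^d$ has a $\kappa$-undominated subspace of dimension at most $K(\kappa)$.
\item[(ii)] For a finite list of rational points, a randomized algorithm finds such a subspace in expected polynomial time. Its output is always correct.
\item[(iii)] For all integers $k,D\ge1$ there is a probability measure $\mu$ with the following property. For every subspace $\hS$ of dimension less than $kD$, some $k$-dimensional subspace $S$ has $\mu\{d_S<d_{\hS}\}\ge1/D$. In particular, $K(\kappa)$ in (i) cannot be replaced by a number below $\lceil\kappa\rceil-1$.
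\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:resilience}
Let $\hS$ be $\kappa$-undominated for $\mu$. Let $\mu=(1-\lambda)\mu^*+\lambda\nu$ be any decomposition into probability measures with $0\le\lambda<1$. Let $S^*$ be any model of rank at most $k$, and put $\alpha=k/((1-\lambda)\kappa)$. Then
\[
\mu^*\{d_{S^*}<d_{\hS}\}\le\alpha\qquad\text{and}\qquad\Phi_{W_\alpha}(\mu^*_{\hS})\le\Phi_W(\mu^*_{S^*})\quad\text{for every }W.
\]
\end{corollary}

The exceptional fraction $\alpha$ does not vanish with $\lambda$, and it may contain very large errors. A logarithmic number of undominated subspaces removes both defects.

\begin{theorem}\label{thm:losses}
Let $x_1,\dots,x_n\in\R^d$, $1\le k\le n$ and $0<\varepsilon\le1$. There is a subspace $\hS$ of dimension $O\big(\frac k\varepsilon\ln(1+\frac{\varepsilon n}k)\big)$ such that, for every model $S$ of rank at most $k$ and every $r\ge0$,
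\begin{equation}\label{eq:tail}
\big|\{i:d_{\hS}(x_i)>\max(r,d_S(x_i))\}\big|\le\varepsilon\,\big|\{i:d_S(x_i)>r\}\big| .
\end{equation}
Consequently, for every such $S$ and every non-decreasing $h:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:losses}
\sum_ih(d_{\hS}(x_i))\le(1+\varepsilon)\sum_ih(d_S(x_i)).
\end{equation}
For rational data $\hS$ is found in expected polynomial time. In the worst case, \eqref{eq:tail} requires dimension $\Omega\big(\frac k\varepsilon\ln(1+\frac{\varepsilon n}k)\big)$, and \eqref{eq:losses} for all $h$ requires dimension $\Omega\big(k\ln(1+\frac nk)\big)$.
\end{theorem}

We add some remarks.
\begin{enumerate}
\item In Corollary~\ref{cor:resilience} the subspace depends only on $\mu$ and $\kappa$. It is chosen before $\lambda$, $\mu^*$, $\nu$, $k$ and $W$. The contamination may lie exactly on a competing model, which is the situation Assumption A of \cite{MPPP} excludes. For $W\equiv1$, the clean error of $\hS$ with a fraction $\alpha$ discarded is at most the error of rank-$k$ \textsc{psa} trained on the clean distribution itself.
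\item Even $\kappa$ can be dispensed with. Take $2^j$-undominated subspaces for $j=0,1,\dots$ and an orthonormal basis adapted to their partial sums. Enlarging a subspace keeps it undominated. So for every $K\le d$ the first $K$ basis vectors span a $(\frac14-o(1))K$-undominated subspace. This gives an ordered list of robust principal components with no parameter at all.
\item Inequality \eqref{eq:losses} covers all powers of the distance and the Huber and Tukey losses with one subspace. Taking $r=\max_id_S(x_i)$ in \eqref{eq:tail} shows that the largest error is matched with no loss.
\item Suppose an unknown set of $(1-\lambda)n$ of the points is clean, with empirical measure $\mu^*$. Then \eqref{eq:tail} gives
\[
\mu^*\{d_{\hS}>r\}\le(1+\varepsilon)\,\mu^*\{d_S>r\}+\frac{\varepsilon\lambda}{1-\lambda}\qquad(r\ge0).
\]
The additive term adapts to the unknown $\lambda$ and vanishes on clean data.
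\end{enumerate}

\section{Generalization Analysis}\label{sec:generalization}

The uniform bounds of \cite{MPPP} grow with the largest possible distortion and assume compact support. For subspaces this restriction disappears if deviations are measured as a shift in the quantile level. Let $\hat\mu$ be the empirical measure of $m$ independent draws from $\mu$.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C_0$ with the following property. Let $\mu$ be any Borel probability measure on $\R^d$, let $K\ge1$ be an integer, let $\varepsilon,\eta\in(0,1]$, and put
\[
\gamma=C_0\sqrt{\frac{K+\ln(1/\eta)}m}.
\]
With probability at least $1-\eta$, all subspaces $S,S'$ of dimension at most $K$ and all non-increasing $W$ satisfy
\begin{gather}
\mu\{d_{S'}>(1+\varepsilon)d_S\}\le\hat\mu\{d_{S'}>d_S\}+\gamma/\varepsilon,\label{eq:gen1}\\
\Phi_{W_\gamma}(\mu_S)\le\Phi_W(\hat\mu_S),\qquad\Phi_{W_\gamma}(\hat\mu_S)\le\Phi_W(\mu_S).\label{eq:gen2}
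\end{gather}
\end{theorem}

Together with Theorem~\ref{thm:main} this gives an efficient learner for adversarially contaminated samples.

\begin{corollary}\label{cor:sample}
Draw $m$ independent points from an arbitrary $\mu^*$. Let an adversary inspect them and add arbitrary points, for a total of $n=m/(1-\lambda)$. Let $\hS$ be $\kappa$-undominated for the $n$ points, of dimension at most $K=K(\kappa)$, and let $\varepsilon,\eta,\gamma$ be as in Theorem~\ref{thm:uniform}. With probability at least $1-\eta$, every model $S$ of rank $k\le\kappa$ and every non-increasing $W$ satisfy
\[
\mu^*\{d_{\hS}>(1+\varepsilon)d_S\}\le\alpha+\gamma/\varepsilon,\qquad\Phi_{W_{\alpha+2\gamma}}(\mu^*_{\hS})\le\Phi_W(\mu^*_S),
\]
where $\alpha=k/((1-\lambda)\kappa)$.
\end{corollary}

Neither bound involves the ambient dimension, a moment of $\mu^*$, or the magnitude of the outliers.

\section{Algorithms}\label{sec:algorithms}

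\subsection{Equalizing the Leverages}

We use the notation of Section~\ref{sec:method} and put
\[
q_i(t)=x_i^\top(I-P(t))x_i,\qquad a_i(t)=e^{t_i}/\sigma_{\lceil\kappa\rceil}(C(t)).
\]

\begin{lemma}\label{lem:leverage}
For every $t\in\R^n$, every subspace $S$ and every $J\subseteq[n]$,
\[
\sum_{i\in J}\Big(b_i(t)+a_i(t)\big(q_i(t)-d_S(x_i)\big)\Big)\le\dim S .
\]
\end{lemma}

This lemma is the reason the method works. Take $J$ to be the set of points with $d_S(x_i)<q_i(t)$. Their total leverage is then at most $\dim S$. If every leverage equals $\kappa/n$, there are at most $n\dim S/\kappa$ of them.

\begin{lemma}\label{lem:convex}
The function $f$ in \eqref{eq:objective} is convex, $b(t)-(\kappa/n)\mathbf 1$ is a subgradient of $f$ at $t$, and $0\le b_i(t)\le1$.
\end{lemma}

The function $f$ is unbounded below if some subspace contains too many points. Algorithm~\ref{alg:main} therefore first splits off such a subspace. It then runs short phases of subgradient steps, until the leverages averaged over one phase are nearly equal. Each step is one weighted \textsc{psa}.

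\begin{algorithm}[ht]
\caption{Input: $x_1,\dots,x_n$, $\kappa>0$, $\varepsilon\in(0,1]$.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $c=(\kappa+\varepsilon/2)/n$, $\beta=\varepsilon/(2n)$, $\omega=\varepsilon/(8n)$ and $N=\lceil2n/\beta^2\rceil$.
\STATE Find the largest minimizer $J_0\subseteq[n]$ of $\dim\spn\{x_i:i\in J\}-c|J|$. Let $U=\spn\{x_i:i\in J_0\}$.
\STATE If $J_0=[n]$, \textbf{return} $\Pi_U$.
\STATE Let $L=[n]\setminus J_0$, $y_i=x_i-\Pi_Ux_i$ for $i\in L$, $E=\spn\{y_i:i\in L\}$ and $\kappa'=c|L|$.
\STATE Define $P(t)$, $b(t)$, $f(t)$ by \eqref{eq:defs} and \eqref{eq:objective} for the points $(y_i)_{i\in L}$ in $E$, with parameter $\kappa'$. Set $t^0=0$.
\LOOP
\STATE For $s=0,\dots,N-1$ set $t^{s+1}=t^s-(\omega/N)(b(t^s)-c\mathbf1)$.
\STATE Let $\bar b$ and $\bar P$ be the averages of $b(t^s)$ and $P(t^s)$ over $0\le s<N$.
\STATE If $\|\bar b-c\mathbf1\|\le\beta$, \textbf{return} $\Pi_U+\Pi_E-e^{-4\omega}(\Pi_E-\bar P)$.
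\STATE Replace $t^0$ by a minimizer of $f$ among $t^0,\dots,t^{N-1}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Rational data can be rescaled to integer data without changing any comparison of distortions.

\begin{theorem}\label{thm:fractional}
Let $\mu$ be the empirical measure of $n$ integer vectors of norm at most $B$, where $B\ge2$. Algorithm~\ref{alg:main} runs in time polynomial in the input length and $1/\varepsilon$, and uses $O(n^7\varepsilon^{-5}\ln(nB))$ eigendecompositions. It returns a matrix $0\preceq P\preceq I$ with $\tr P\le\kappa+\varepsilon$ such that
\begin{equation}\label{eq:fractional}
\mu\{x:d_S(x)<x^\top(I-P)x\}\le\frac{\dim S}\kappa\qquad\text{for every subspace }S.
\end{equation}
Moreover, for every Borel probability measure $\mu$ on $\R^d$ and every $\kappa>0$, some $0\preceq P\preceq I$ with $\tr P\le\kappa$ satisfies \eqref{eq:fractional}.
\end{theorem}

\subsection{Rounding to a Subspace}

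A random projection with mean $P$ would match $x^\top(I-P)x$ only on average, which says little about a pointwise comparison. We need a subspace whose distortion is at most this value with high probability.

Let $U_1=\ker(I-P)$ and $\ell=K-\dim U_1$, where $K$ is the target dimension. On $U_1^\perp$ the matrix $I-P$ is invertible. Draw $\xi_1,\dots,\xi_\ell$ independently from the centered Gaussian distribution on $U_1^\perp$ with covariance $P(I-P)^{-1}$, and set
\begin{equation}\label{eq:round}
\hS=U_1+\spn\{\xi_1,\dots,\xi_\ell\}.
\end{equation}

\begin{lemma}\label{lem:round}
Let $0\preceq P\preceq I$ with $\tr P\le\tau$, let $s>0$, and let $K\ge1+(\sqrt\tau+1+s)^2$ be an integer. Then $\dim\hS\le K$, and for every $x\in\R^d$,
\[
\Pr\{d_{\hS}(x)>x^\top(I-P)x\}\le e^{-s^2/2}.
\]
\end{lemma}

\section{Conclusions and Future Works}

For \textsc{psa}, extra dimensions can replace assumptions on the outliers, knowledge of their number, and the choice of a loss. We determined the number of dimensions needed for the pointwise guarantee to first order, and attained it in polynomial time.

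Several questions remain. The gap between $\lceil\kappa\rceil-1$ and $K(\kappa)$ is open, and so is the best dependence on $\varepsilon$ in \eqref{eq:losses}. Our bound on the running time is a large polynomial, and we have neither analyzed finite precision nor run experiments. Finally, our competitors include sets of centers and dictionaries, but our output is always a subspace. It would be useful to have efficient pointwise guarantees with outputs of those other types.

\begin{thebibliography}{99}\small
\bibitem{AV} R. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning} 63, 2006.
\bibitem{BakshiKothari} A. Bakshi and P. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA, 2021.
\bibitem{Barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134, 1998.
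\bibitem{BK} A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. APPROX, 2018.
\bibitem{Six} M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang. Six candidates are often enough to win a voter majority. STOC, 2025.
\bibitem{CFLM} X. Chen, B. Fain, L. Lyu and K. Munagala. Proportionally fair clustering. ICML, 2019.
\bibitem{Chierichetti} F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy and D. Woodruff. Algorithms for $\ell_p$ low-rank approximation. ICML, 2017.
\bibitem{CW} K. Clarkson and D. Woodruff. Input sparsity and hardness for robust subspace approximation. FOCS, 2015.
\bibitem{DLLM} M. Derezi\'nski, F. Liang, Z. Liao and M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS, 2020.
\bibitem{DP} A. Deshpande and R. Pratap. Subspace approximation with outliers. arXiv:2006.16573, 2020.
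\bibitem{FGM} B. Fain, A. Goel and K. Munagala. The core of the participatory budgeting problem. WINE, 2016.
\bibitem{Foley} D. Foley. Lindahl's solution and the core of an economy with public goods. \emph{Econometrica} 38, 1970.
\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.} 65, 2002.
\bibitem{Gao} C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.
\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
\bibitem{HM} M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.
\bibitem{JMW} Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. STOC, 2020.
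\bibitem{KP} C. Kroer and D. Peters. Computing Lindahl equilibrium for public goods with and without funding caps. \emph{J. ACM}, 2026. arXiv:2503.16414.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LPS} J. Lee, S. Park and J. Shin. Learning bounds for risk-sensitive learning. NeurIPS, 2020.
\bibitem{LermanZhang} G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.
\bibitem{MPPP} A. Maurer, D. A. Parletta, A. Paudice and M. Pontil. Robust unsupervised learning via L-statistic minimization. arXiv:2012.07399, 2020.
\bibitem{MMWY} C. Musco, C. Musco, D. Woodruff and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS, 2022.
\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Tyler} D. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 1987.
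\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

Appendix~\ref{app:stat} proves the results of Sections~\ref{sec:resilience} and~\ref{sec:generalization}. It uses Theorem~\ref{thm:fractional} and Lemma~\ref{lem:round}, which are proved independently in Appendix~\ref{app:alg}. Since $d_S\ge d_{\spn S}$, we may assume throughout that competing models are subspaces.

\section{Statistical Properties of the Proposed Method}\label{app:stat}

\subsection{Resilience to Perturbations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) and (ii). Apply Theorem~\ref{thm:fractional} with $\kappa+1$ in place of $\kappa$, and with $\varepsilon=1$ in the algorithmic case. This gives $P$ with $\tr P\le\kappa+2$. Draw $\hS$ by \eqref{eq:round} with $K=K(\kappa)$. Lemma~\ref{lem:round} applies with $e^{-s^2/2}=1/(2\kappa(\kappa+1))$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$,
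\begin{equation}\label{eq:check}
\mu\{x:d_{\hS}(x)>x^\top(I-P)x\}\le\frac1{\kappa(\kappa+1)}.
\end{equation}
Fix such an $\hS$, and let $\dim S=k\ge1$. If $d_S(x)<d_{\hS}(x)$, then $d_S(x)<x^\top(I-P)x$ or $d_{\hS}(x)>x^\top(I-P)x$. Hence
\[
\mu\{d_S<d_{\hS}\}\le\frac k{\kappa+1}+\frac1{\kappa(\kappa+1)}\le\frac k\kappa .
\]
For $k=0$ the set on the left is empty. On finite data \eqref{eq:check} can be checked directly, so we redraw until it holds. The expected number of draws is at most two.

(iii) Split $\R^{kD}$ into orthogonal $k$-dimensional subspaces $V_1,\dots,V_D$, and let $\mu$ be the average of their standard Gaussian measures. If $\dim\hS<kD$, then some $V_j$ is not contained in $\hS$. The set $\hS\cap V_j$ is null for the $j$-th Gaussian measure, so $d_{V_j}=0<d_{\hS}$ on a set of $\mu$-measure $1/D$. For the last claim, when $\kappa>1$, take $k=1$ and $D=\lceil\kappa\rceil-1<\kappa$.
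\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:resilience}]
The first claim follows from $\mu^*\le\mu/(1-\lambda)$. It implies $\mu^*\{d_{\hS}\le r\}\ge\mu^*\{d_{S^*}\le r\}-\alpha$ for all $r$. Therefore
\[
F^{-1}_{\mu^*_{\hS}}(u)\le F^{-1}_{\mu^*_{S^*}}(u+\alpha)\qquad(0<u<1-\alpha).
\]
Multiply by $W(u+\alpha)$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:losses}]
\emph{Construction.} Let $\kappa=2k(1+1/\varepsilon)$ and $T_0=[n]$. If $|T_j|\le\kappa$, let $S_j$ be the span of the points indexed by $T_j$, and stop. Otherwise let $S_j$ be a $\kappa$-undominated subspace for these points, given by Theorem~\ref{thm:main}. Then let $T_{j+1}$ consist of the $\lfloor|T_j|/2\rfloor$ indices of $T_j$ with the largest values of $d_{S_j}(x_i)$. Put $\hS=\sum_jS_j$.

The dimension of $\hS$ is at most $n$ if $n\le\kappa$, and at most $\kappa+K(\kappa)\lceil\log_2(n/\kappa)\rceil$ otherwise. Both bounds are of the claimed order.

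\emph{Proof of \eqref{eq:tail}.} Let $H=\{i:d_{\hS}(x_i)>r\}$, which we may assume is nonempty. Let $j$ be the largest index with $H\subseteq T_j$. This is not the final level, because the points of the final level lie in $\hS$. So some $i\in H$ belongs to $T_j\setminus T_{j+1}$, and it has $d_{S_j}(x_i)\ge d_{\hS}(x_i)>r$. By the choice of $T_{j+1}$, at least $|T_{j+1}|+1\ge|T_j|/2$ indices of $T_j$ satisfy $d_{S_j}(x_i)>r$.

Let $M=\{i\in T_j:d_S(x_i)<d_{S_j}(x_i)\}$. Since $S_j$ is undominated,
\[
|M|\le\frac{k|T_j|}\kappa=\frac{\varepsilon|T_j|}{2(1+\varepsilon)},
\qquad\text{and so}\qquad
|\{i:d_S(x_i)>r\}|\ge\frac{|T_j|}2-|M|\ge\frac{|T_j|}{2(1+\varepsilon)}.
\]
The set on the left of \eqref{eq:tail} is contained in $M$, because $H\subseteq T_j$ and $d_{\hS}\le d_{S_j}$. This proves \eqref{eq:tail}.

\emph{Proof of \eqref{eq:losses}.} By \eqref{eq:tail}, $|\{i:d_{\hS}(x_i)\in A\}|\le(1+\varepsilon)|\{i:d_S(x_i)\in A\}|$ for $A=(r,\infty)$. The same holds for $A=[r,\infty)$, by a limit if $r>0$ and trivially if $r=0$. Every nonempty set $\{h>v\}$ has one of these forms. Integrate over $v>0$.

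\emph{Lower bounds.} Take $a=\varepsilon$ for \eqref{eq:tail} and $a=2$ for \eqref{eq:losses}. Let
\[
D=\Big\lfloor\frac{\ln(1+an/k)}{\ln(1+a)}\Big\rfloor\ge1,\qquad N_0=0,\qquad n_j=k+\lfloor aN_{j-1}\rfloor,\qquad N_j=N_{j-1}+n_j .
\]
Then $N_D\le k((1+a)^D-1)/a\le n$. Split $\R^{kD}$ into orthogonal $k$-dimensional subspaces $V_1,\dots,V_D$, and let $r_0=1$.

For $j=1,\dots,D$ choose a group of $n_j$ points of $V_j$, of squared norm at most $r_{j-1}$, any $k$ of which are linearly independent. Then choose $r_j\in(0,r_{j-1}]$ so small that the following holds: a subspace with distortion at most $r_j$ at $k$ points of the group has distortion less than $1/(kD)$ at every unit vector of $V_j$. This is possible because each of the finitely many $k$-subsets is a basis of $V_j$. Add copies of the origin to reach $n$ points.

For $S=V_j$, only the $N_{j-1}$ points of earlier groups can have $d_S>r_j$. Suppose fewer than $k$ points of group $j$ had $d_{\hS}\le r_j$. Then at least $n_j-k+1>aN_{j-1}$ points would have $d_{\hS}>r_j$ and $d_S=0$. This contradicts \eqref{eq:tail} when $a=\varepsilon$. It contradicts \eqref{eq:losses} for $h=1_{(r_j,\infty)}$ when $a=2$.

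Hence $\|\Pi_{\hS}v\|^2>1-1/(kD)$ for every unit vector $v$ of every $V_j$. Summing over orthonormal bases of the $V_j$ gives $\dim\hS=\tr\Pi_{\hS}>kD-1$. So $\dim\hS\ge kD\ge\frac k{2a}\ln(1+an/k)$.
\end{proof}

\subsection{Generalization}

Let $\mathcal D$ consist of the functions $\sqrt{d_S}$, for subspaces $S$ of dimension at most $K$, together with the positive constants. For $a,b\ge0$ and independent standard normal variables $Z,Z'$, define
\[
\psi(a,b)=\Pr\{a|Z'|>b|Z|\}.
\]
Then $\psi(a,b)=\frac2\pi\arctan(a/b)$ for $b>0$, $\psi(a,0)=1$ for $a>0$, and $\psi(0,0)=0$.

\begin{lemma}\label{lem:rademacher}
There is an absolute constant $C_1$ such that, for any $x_1,\dots,x_m\in\R^d$ and independent uniform signs $\epsilon_i$,
\[
\Ex\sup_{\phi,\phi'\in\mathcal D}\Big|\sum_i\epsilon_i\psi(\phi'(x_i),\phi(x_i))\Big|\le C_1\sqrt{Km}.
\]
\end{lemma}

\begin{proof}
Let $G$ be a $(K+1)\times d$ standard Gaussian matrix. To each $\phi\in\mathcal D$ we assign an affine function $A_{\phi,G}$ on $\R^{K+1}$ such that $A_{\phi,G}(Gx)\sim N(0,\phi(x)^2)$ for every $x$.

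For a constant $\phi$, take the constant function $\phi\,G_{11}$. For $\phi=\sqrt{d_S}$, choose a unit vector $v$ orthogonal to $GS$, as a measurable function of $G\Pi_S$, and take $A_{\phi,G}=\langle v,\cdot\rangle$. Then $A_{\phi,G}(Gx)=\langle v,G(I-\Pi_S)x\rangle$. This has the required law, because $G(I-\Pi_S)$ is independent of $G\Pi_S$.

With an independent copy $G'$ of $G$ we obtain
\[
\psi(\phi'(x),\phi(x))=\Pr_{G,G'}\big\{|A_{\phi',G'}(G'x)|>|A_{\phi,G}(Gx)|\big\}.
\]
By Jensen's inequality the quantity in the lemma is at most
\[
\Ex_{G,G'}\Ex_\epsilon\sup_{A,A'\text{ affine}}\Big|\sum_i\epsilon_i1\{|A'(G'x_i)|>|A(Gx_i)|\}\Big| .
\]
Fix $G$ and $G'$. The condition $|A'|>|A|$ says that $A'-A$ and $A'+A$ are both positive or both negative. As a condition on $(Gx,G'x)\in\R^{2K+2}$, it is a fixed Boolean combination of four halfspaces. These sets form a class of VC dimension $O(K)$. The Rademacher sum of such a class is $O(\sqrt{Km})$ by Dudley's bound \cite[Section 8.3]{Vershynin}.
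\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $h:[0,1]\to[0,1]$ be $\Lambda$-Lipschitz with $h(0)=0$. Apply symmetrization, the contraction inequality \cite[Theorem 4.12]{LT}, Lemma~\ref{lem:rademacher} and the bounded difference inequality. With probability at least $1-\eta/2$,
\begin{equation}\label{eq:deviation}
\sup_{\phi,\phi'\in\mathcal D}\Big|\int h(\psi(\phi',\phi))\,d(\mu-\hat\mu)\Big|\le4C_1\Lambda\sqrt{\frac Km}+\sqrt{\frac{\ln(2/\eta)}{2m}} .
\end{equation}
We use this for two functions $h$, and take $C_0$ large enough.

First let $h$ be $0$ up to $\frac12$, equal to $1$ from $\frac2\pi\arctan\sqrt{1+\varepsilon}$ on, and linear in between. Then $\Lambda\le12/\varepsilon$ and
\[
1\{d_{S'}>(1+\varepsilon)d_S\}\le h\big(\psi(\sqrt{d_{S'}},\sqrt{d_S})\big)\le1\{d_{S'}>d_S\}.
\]
So \eqref{eq:deviation} gives \eqref{eq:gen1}.

Next let $h(u)=\min\{1,\tan^2(\pi u/2)\}$, for which $\Lambda\le2\pi$. For $\tau>0$ we have $h(\psi(\sqrt{d_S},\sqrt\tau))=\min(1,d_S/\tau)$. So \eqref{eq:deviation} gives
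\begin{equation}\label{eq:cap}
\Big|\int\min(d_S,\tau)\,d(\mu-\hat\mu)\Big|\le\gamma\tau\qquad\text{whenever }\dim S\le K\text{ and }\tau\ge0 .
\end{equation}
Put $T_\zeta(\rho)=\int_0^\zeta F_\rho^{-1}(u)\,du$ for $0<\zeta\le1$, and $T_\zeta=0$ for $\zeta\le0$. We use the variational formula (compare \cite{LPS,MPPP})
\[
T_\zeta(\rho)=\sup_{\tau\ge0}\Big\{\int_0^1\min(F_\rho^{-1}(u),\tau)\,du-(1-\zeta)\tau\Big\}.
\]
For $\zeta>0$, bounding the minimum by its first argument on $[0,\zeta]$ and by its second elsewhere shows that the supremum is at most $T_\zeta$. Equality is reached at $\tau=F_\rho^{-1}(\zeta)$ if $\zeta<1$, and as $\tau\to\infty$ if $\zeta=1$. For $\zeta\le0$ the supremum is attained at $\tau=0$.

By \eqref{eq:cap}, we get $T_{\zeta-\gamma}(\mu_S)\le T_\zeta(\hat\mu_S)$ and $T_{\zeta-\gamma}(\hat\mu_S)\le T_\zeta(\mu_S)$ for all $\zeta\le1$. For non-increasing $W$, let $\zeta(v)$ be the length of $\{W>v\}$. Then $\Phi_W=\int_0^\infty T_{\zeta(v)}\,dv$ and $\Phi_{W_\gamma}=\int_0^\infty T_{\zeta(v)-\gamma}\,dv$. This proves \eqref{eq:gen2}.
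\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Let $\hat\mu$ be the empirical measure of the $m$ clean points. Work on the event of Theorem~\ref{thm:uniform}, which depends on these points only. The empirical measure of all $n$ points has the form $(1-\lambda)\hat\mu+\lambda\nu$, so Corollary~\ref{cor:resilience} applies to $\hat\mu$. Together with \eqref{eq:gen1} it gives the first claim. Together with \eqref{eq:gen2} it gives
\[
\Phi_{W_{\alpha+2\gamma}}(\mu^*_{\hS})\le\Phi_{W_{\alpha+\gamma}}(\hat\mu_{\hS})\le\Phi_{W_\gamma}(\hat\mu_S)\le\Phi_W(\mu^*_S).\qedhere
\]
\end{proof}

\section{Algorithms}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:leverage}]
We drop $t$ from the notation. Let $\theta=\sigma_{\lceil\kappa\rceil}$. If $p_j>0$ then $\sigma_j\ge\theta$, and if $p_j<1$ then $\sigma_j\le\theta$. Hence
\[
M:=PC^{-1}+\theta^{-1}(I-P)=\sum_j\min(\sigma_j^{-1},\theta^{-1})\,u_ju_j^\top .
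\]
In particular $M\preceq\theta^{-1}I$ and $M^{1/2}CM^{1/2}\preceq I$. The vectors $z_i=e^{t_i/2}M^{1/2}x_i$ therefore satisfy
\[
\|z_i\|^2=b_i+a_iq_i,\qquad\sum_iz_iz_i^\top\preceq I .
\]
Let $\Pi$ be the orthogonal projection onto $M^{1/2}S$. This subspace contains $e^{t_i/2}M^{1/2}\Pi_Sx_i$, so
\[
\|z_i\|^2-\|\Pi z_i\|^2\le e^{t_i}\|M^{1/2}(x_i-\Pi_Sx_i)\|^2\le a_i\,d_S(x_i).
\]
Thus $b_i+a_i(q_i-d_S(x_i))\le\|\Pi z_i\|^2$. Summing over $J$ gives at most $\tr\big(\Pi\sum_iz_iz_i^\top\big)\le\tr\Pi=\dim S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
For $s\in[0,d]$ let $\Psi_s(t)=\int_0^s\ln\sigma_{\lceil u\rceil}(C(t))\,du$. The first sum in \eqref{eq:objective} is $\Psi_\kappa(t)$. For an integer $s\ge1$, eigenvalue interlacing gives
\[
\Psi_s(t)=\max\{\ln\det(V^\top C(t)V):V\in\R^{d\times s},\ V^\top V=I\},
\]
and the maximum is attained at $V=(u_1,\dots,u_s)$. By the Cauchy--Binet formula,
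\[
\det(V^\top C(t)V)=\sum_{|J|=s}\det(V^\top X_J)^2\exp\Big(\sum_{i\in J}t_i\Big),
\]
where $X_J$ has columns $(x_i)_{i\in J}$. The logarithm of this expression is convex in $t$. So $\Psi_s$ is convex, and the gradient for a maximizing $V$ is a subgradient of $\Psi_s$. Its $i$-th coordinate is
\[
e^{t_i}x_i^\top V(V^\top C(t)V)^{-1}V^\top x_i=e^{t_i}\sum_{j\le s}\langle x_i,u_j\rangle^2/\sigma_j .
\]
Now $\Psi_0=0$, and $\Psi_\kappa$ is a convex combination of $\Psi_{\lfloor\kappa\rfloor}$ and $\Psi_{\lceil\kappa\rceil}$. The same combination of their subgradients is $b(t)$. Finally, $0\le b_i(t)\le e^{t_i}x_i^\top C(t)^{-1}x_i\le1$, because $e^{t_i}x_ix_i^\top\preceq C(t)$.
\end{proof}

We use two facts from combinatorial optimization \cite{Schrijver}. First, the minimizers of a submodular function are closed under union, and the largest one can be found in polynomial time. Second, let $(y_i)$ be vectors and let $w\ge0$ satisfy $\sum_{i\in J}w_i\le\dim\spn\{y_i:i\in J\}$ for all $J$. Then, by Edmonds' theorem, $w$ is a convex combination of indicator vectors of linearly independent subfamilies.

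\begin{proof}[Proof of Theorem~\ref{thm:fractional}]
\emph{Step 1: the reduced instance.} The function minimized in line 2 is submodular. Comparing $J_0$ with the empty set gives $\dim U\le c|J_0|$. If $J_0=[n]$, then $P=\Pi_U$ has trace at most $cn\le\kappa+\varepsilon$ and $x_i^\top(I-P)x_i=0$ for all $i$, so we are done.

Otherwise compare $J_0$ with $J_0\cup J$. Since $J_0$ is the largest minimizer,
\begin{equation}\label{eq:rank}
\dim\spn\{y_i:i\in J\}>c|J|\qquad\text{for all nonempty }J\subseteq L .
\end{equation}
In particular $c<1$ and $0<\kappa'<\dim E$. So Lemmas~\ref{lem:leverage} and~\ref{lem:convex} apply to the points $y_i$ in $E$. In Steps 2 to 4 the symbols $C,\Psi_s,f,a_i,b_i,q_i$ refer to these points.

\emph{Step 2: $f$ is bounded below.} By \eqref{eq:rank} and Edmonds' theorem there is a random set $J\subseteq L$ such that $(y_i)_{i\in J}$ is linearly independent and $\Pr\{i\in J\}=c$ for each $i\in L$. Let $\Gamma_J$ be the Gram determinant of this family, with $\Gamma_\emptyset=1$.

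We have $C(t)\succeq\sum_{i\in J}e^{t_i}y_iy_i^\top$. The $|J|$ nonzero eigenvalues of the right side have product $\Gamma_J\exp(\sum_{i\in J}t_i)$. Hence
\[
\Psi_{|J|}(t)\ge\ln\Gamma_J+\sum_{i\in J}t_i .
\]
The function $s\mapsto\Psi_s(t)$ is concave and $\Ex|J|=\kappa'$. By Jensen's inequality, $f(t)=\Psi_{\kappa'}(t)-c\sum_it_i\ge\Ex\ln\Gamma_J$.

Let $J_1\subseteq J_0$ index a basis of $U$. Then $\Gamma_J$ is the Gram determinant of $(x_i)_{i\in J_1\cup J}$ divided by that of $(x_i)_{i\in J_1}$. The first is a positive integer, and the second is at most $B^{2n}$ by Hadamard's inequality. So $f\ge-2n\ln B$. Since $f(0)\le n\ln(nB^2)$, we obtain
\begin{equation}\label{eq:gap}
f(0)-\inf f\le n\ln(nB^4).
\end{equation}

\emph{Step 3: termination.} Consider one pass through the loop. Write $g^s=b(t^s)-c\mathbf1$ and $\Delta=f(t^0)-\min_{s<N}f(t^s)$. By Lemma~\ref{lem:convex}, $|g^s_i|\le1$ and $\langle g^s,t^0-t^s\rangle\le f(t^0)-f(t^s)\le\Delta$. Therefore
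\[
\|t^{s+1}-t^0\|^2\le\|t^s-t^0\|^2+\frac{2\omega\Delta}N+\frac{\omega^2n}{N^2}.
\]
Sum over $s$ and use $t^N-t^0=-\omega(\bar b-c\mathbf1)$. This gives
\[
\|\bar b-c\mathbf1\|^2\le\frac{2\Delta}\omega+\frac nN\le\frac{2\Delta}\omega+\frac{\beta^2}2 .
\]
So a pass which does not return decreases $f(t^0)$ by at least $\omega\beta^2/4$. By \eqref{eq:gap} there are $O(n^4\varepsilon^{-3}\ln(nB))$ passes. Each uses $N=O(n^3\varepsilon^{-2})$ eigendecompositions.

\emph{Step 4: correctness.} Consider the last pass and the returned matrix $P$. Since $0\preceq\bar P\preceq\Pi_E$ and $U\perp E$, we have $0\preceq P\preceq I$. Also
\[
\tr P=\dim U+\kappa'+(1-e^{-4\omega})(\dim E-\kappa')\le cn+4\omega n=\kappa+\varepsilon .
\]
Let $\bar q_i$ be the average of $q_i(t^s)$ over the pass. Then $x_i^\top(I-P)x_i$ equals $0$ for $i\in J_0$, and equals $e^{-4\omega}\bar q_i$ for $i\in L$.

Fix a subspace $S$ and let $J=\{i:d_S(x_i)<x_i^\top(I-P)x_i\}$, which is a subset of $L$. Put $S'=\Pi_ES$. Since $y_i=\Pi_Ex_i$, we have
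\begin{equation}\label{eq:bad}
d_{S'}(y_i)\le d_S(x_i)<e^{-4\omega}\bar q_i\qquad(i\in J).
\end{equation}
Within the pass, $\|t^s-t^0\|_\infty\le\omega$. Hence $e^{-\omega}C(t^0)\preceq C(t^s)\preceq e^\omega C(t^0)$, and so
\[
e^{-2\omega}a_i(t^0)\le a_i(t^s)\le e^{2\omega}a_i(t^0).
\]
Apply Lemma~\ref{lem:leverage} to $S'$ and $J$ at each $t^s$, insert these bounds, and average over $s$:
\[
\sum_{i\in J}\Big(\bar b_i+a_i(t^0)\big(e^{-2\omega}\bar q_i-e^{2\omega}d_{S'}(y_i)\big)\Big)\le\dim S'\le\dim S .
\]
The inner bracket is positive by \eqref{eq:bad}. The stopping rule gives $\bar b_i\ge c-\beta=\kappa/n$. Therefore $|J|\kappa/n\le\dim S$, which is \eqref{eq:fractional}.

\emph{Step 5: general measures.} Choose empirical measures $\mu_j$ of rational points which converge weakly to $\mu$. Let $P_j$ be the output for $\mu_j$ with $\varepsilon=1/j$. Along a subsequence $P_j\to P$, where $0\preceq P\preceq I$ and $\tr P\le\kappa$. Along the same subsequence $\mu_j\otimes\delta_{P_j}$ converges weakly to $\mu\otimes\delta_P$.

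For each $S$ the set $O=\{(x,Q):d_S(x)<x^\top(I-Q)x\}$ is open. The portmanteau theorem gives
\[
(\mu\otimes\delta_P)(O)\le\liminf_j\,(\mu_j\otimes\delta_{P_j})(O)\le\frac{\dim S}\kappa .\qedhere
\]
\end{proof}

For the rounding step we use Gordon's theorem \cite{Gordon}. Let $T$ be a nonempty closed subset of the unit sphere. Its Gaussian width is $w(T)=\Ex\sup_{z\in T}\langle g,z\rangle$, where $g$ is a standard Gaussian vector. If $G$ is a standard Gaussian matrix with $\ell$ rows, then
\[
\Ex\min_{z\in T}\|Gz\|\ge\frac\ell{\sqrt{\ell+1}}-w(T)\ge\sqrt{\ell-1}-w(T).
\]
The minimum is a $1$-Lipschitz function of $G$. By Gaussian concentration,
\begin{equation}\label{eq:escape}
\Pr\{T\cap\ker G\ne\emptyset\}\le e^{-s^2/2}\qquad\text{if }\sqrt{\ell-1}\ge w(T)+s .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The dimension bound is clear. Both $d_{\hS}(x)$ and $x^\top(I-P)x$ depend only on the projection of $x$ onto $U_1^\perp$. We therefore work in $U_1^\perp$ and assume $x\ne0$. Let $m_0=\dim U_1$. On $U_1^\perp$ the matrix $R=I-P$ is positive definite and $\tr P\le\tau-m_0$. Write $\xi_j=R^{-1/2}P^{1/2}g_j$, where $g_1,\dots,g_\ell$ are the rows of a standard Gaussian matrix $G$.

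Put $q=x^\top Rx$ and $u=R^{1/2}x/\sqrt q$, which is a unit vector. Define the closed set
\[
T=\big\{z:\ \|z\|=1,\ z=P^{1/2}v'+bP^{1/2}u\ \text{ for some }\|v'\|\le1\text{ and }b\in\R\big\}.
\]
It does not depend on $G$.

We first show that $d_{\hS}(x)>q$ implies $T\cap\ker G\ne\emptyset$. If $d_{\hS}(x)>q$, there is a unit vector $y\perp\hS$ with $\langle x,y\rangle^2>q$. Let $v=R^{-1/2}y$ and $z=P^{1/2}v$. Then $\langle g_j,z\rangle=\langle\xi_j,y\rangle=0$ for all $j$, so $Gz=0$. Moreover,
\[
\langle u,v\rangle^2=\frac{\langle x,y\rangle^2}q>1=v^\top Rv .
\]
Hence $v^\perp=v-\langle u,v\rangle u$ satisfies
\[
\|v^\perp\|^2=\|v\|^2-\langle u,v\rangle^2<v^\top(I-R)v=\|z\|^2 .
\]
So $z\ne0$. Since $z=P^{1/2}v^\perp+\langle u,v\rangle P^{1/2}u$, the vector $z/\|z\|$ lies in $T\cap\ker G$.

If $T$ is empty we are done. Otherwise we bound its width. Let $\Pi$ be the orthogonal projection onto the span of $P^{1/2}u$, which has rank at most one. For $z\in T$, represented as in the definition of $T$,
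\[
\langle g,z\rangle=\langle\Pi g,z\rangle+\langle(I-\Pi)g,P^{1/2}v'\rangle\le\|\Pi g\|+\|P^{1/2}(I-\Pi)g\| .
\]
Taking expectations gives $w(T)\le1+\sqrt{\tau-m_0}$. Finally, since $\ell=K-m_0$,
\[
\sqrt{\ell-1}-\sqrt{\tau-m_0}=\frac{K-1-\tau}{\sqrt{K-1-m_0}+\sqrt{\tau-m_0}}\ge\sqrt{K-1}-\sqrt\tau\ge1+s .
\]
So \eqref{eq:escape} applies and proves the lemma.
\end{proof}

\end{document}
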